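# Optimal Minimax Rates of Specification Testing with Unbounded Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This study determines the optimal minimax rate of specification testing for instrumental variable regression models when the distribution of the instruments is unknown and restricted only by a polynomial tail bound. Neither a density nor identification of the parameter is assumed. The rate is obtained up to constants for every dimension, smoothness, and tail index. It has four polynomial regimes, with logarithmic factors on two of their boundaries. One regime is the rate known for instruments with a regular density on a cube, and we give necessary and sufficient conditions for that rate to survive. A test built from ridge-regularized local polynomials is rate optimal in all cases.

**Keywords:** optimal minimax rate; specification test; instrumental variable regression; unbounded support; weak identification

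**JEL Classification:** C12; C14

## 1 Introduction

The minimax approach judges a specification test by its lowest power over a class of smooth alternatives (Ingster, 1993). The fastest rate at which these alternatives can approach the model while remaining uniformly detectable is the optimal minimax rate.

For regression models with $d$ regressors and smoothness $s\ge d/4$, Guerre and Lavergne (2002) found the rate $n^{-2s/(4s+d)}$. Hitomi, Iwasawa, and Nishiyama (2021, Theorem 1) established it for instrumental variable (IV) regression. They require a smooth instrument density that is bounded away from zero on a compact set, and an estimator that converges at rate $n^{-1/2}$ under both hypotheses. These conditions exclude unbounded, discrete, and irrelevant instruments. Mapping unbounded instruments into a cube is no remedy, because it destroys the smoothness bound.

This study assumes about the distribution of the instruments only that $P(|Z|>R)\le MR^{-p}$. Residuals may grow like $|Z|^\gamma$, so linear models are covered. We show that the square of the optimal minimax rate is

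$$\max\left\{n^{-\frac{4s}{4s+d}},\ n^{-\frac{3s}{2s+d}},\ n^{-\frac{3(p-2\gamma)}{3p+2d}},\ n^{-\frac{4p+d-8\gamma}{4(p+d)}}\right\}$$

for all $s>0$ and $p>2\gamma$, multiplied by an explicit power of $\log n$ in two boundary cases. The last two terms, which measure the cost of the tails, are the main finding.

Several studies relax conditions on the design. Kankanala and Zinde-Walsh (2022) give limit theory for kernel tests under singular distributions. Aronow and Lopatto (2026) obtain the separation rate $n^{-2s/(4s+d)}$ in binary regression with a rough density bounded above and below on a cube. Sang, Lin, and Zhu (2026) derive minimax rates for regression specification testing under conditions on the eigenvalues and eigenfunctions of a kernel operator. For estimation, Kohler, Krzyżak, and Walk (2009) replace bounded support by a moment condition. We know of no earlier result giving the testing rate as a function of the tails of the instruments.

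Our arguments build on three existing ideas. Regularizing a quadratic statistic by a covariance operator estimated from separate data follows Hagrass, Sriperumbudur, and Li (2024) and Sang et al. (2026). Minimizing a statistic over the parameter to avoid identification conditions follows Jun and Pinkse (2009) and Antoine and Lavergne (2026). Hiding informative light cells among uninformative heavy ones comes from two-sample testing of discrete distributions (Chan, Diakonikolas, Valiant, & Valiant, 2014; Diakonikolas & Kane, 2016), and our second term is the analogue of the rate found there.

Section 2 sets up the problem, and Section 3 states the rate. Section 4 constructs the test. Section 5 concludes. All proofs are in Appendix A.

## 2 Framework

Let $(Y,X,Z)\in\mathbb R\times\mathbb R^{l_x}\times\mathbb R^d$ have law $P$. Given a known function $g$ and a compact set $\Theta\subset\mathbb R^{l_\theta}$, write

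$$u(\theta)=Y-g(X,\theta),\qquad \delta_\theta(z)=E[u(\theta)\mid Z=z].$$

We use $|z|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. We also put $\langle z\rangle=\max(1,|z|)$ and $\|f\|_P^2=E[f(Z)^2]$.

Fix $s>0$ and $\gamma\ge0$, and let $k=\lceil s\rceil-1$. The class $\mathcal M_L$ consists of the $k$-times continuously differentiable functions $f$ on $\mathbb R^d$ with two properties. All partial derivatives of orders $0,\dots,k$ are bounded in absolute value by $L\langle z\rangle^\gamma$. Those of order $k$ satisfy

$$|Df(z)-Df(\tilde z)|\le L\langle z\rangle^\gamma|z-\tilde z|^{s-k}\quad\text{whenever } |z-\tilde z|\le1 .$$

Our $d$ and $s$ are the $l_z$ and $s+k$ of Hitomi et al. (2021).

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3 below with fixed constants. The null and alternative hypotheses are

$$\mathcal P_0=\{P\in\mathcal P:\|\delta_\theta\|_P=0\text{ for some }\theta\in\Theta\},\qquad \mathcal P(\rho)=\Big\{P\in\mathcal P:\inf_{\theta\in\Theta}\|\delta_\theta\|_P\ge\rho\Big\}.$$

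Tests $\varphi_n$ have level $\alpha$ if $\sup_{\mathcal P_0}E\varphi_n\le\alpha+o(1)$. We call $\rho_n$ the optimal minimax rate if the following hold for all $\alpha\in(0,1)$ and $\beta\in(0,1-\alpha)$.

1. If $\tilde\rho_n=o(\rho_n)$, all level-$\alpha$ tests have $\sup_{\mathcal P(\tilde\rho_n)}E(1-\varphi_n)\ge1-\alpha+o(1)$.
2. For some constant $\kappa$, there are level-$\alpha$ tests with $\sup_{\mathcal P(\kappa\rho_n)}E(1-\varphi_n)\le\beta+o(1)$.

## 3 Optimal Minimax Rate

We work under the following conditions.

**Assumption 1.** *The observations are independent draws from $P$, and $P(|Z|>R)\le MR^{-p}$ for all $R\ge1$, where $2\gamma<p<\infty$.*

**Assumption 2.** *There is $F=F(Y,X)$ such that $|u(\theta)|\le F$ and $|u(\theta)-u(\tilde\theta)|\le F\|\theta-\tilde\theta\|$ on $\Theta$, and $E(F^q\mid Z)^{1/q}\le M\langle Z\rangle^\gamma$, where $q>2$.*

**Assumption 3.** *For each $\theta\in\Theta$, a version of $\delta_\theta$ lies in $\mathcal M_L$.*

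**Assumption 4.** *There are $\theta_0\in\Theta$ and conditional laws of $X$ given $Z=z$, $z\in\mathbb R^d$, such that, when $Y=g(X,\theta_0)$, Assumptions 2 and 3 hold at every $z$ with constants $M/2$ and $L/2$.*

Assumption 1 allows atoms and singular components. Assumption 4 does not restrict the data. It ensures that $L$ and $M$ leave room for perturbing the model, and it is used only for the lower bound.

**Example 1.** Let $g(x,\theta)=x'\theta$ and $X=\Pi Z+X_0$, where $X_0$ is independent of $Z$ and has $q$ moments. Assumption 4 holds with $\gamma=1$ when $L$ and $M$ are large enough. The matrix $\Pi$ is arbitrary, so strong instruments, irrelevant instruments, and the regression case $X=Z$ are all included.

Define

$$e_1=\frac{4s}{4s+d},\quad e_2=\frac{3s}{2s+d},\quad e_3=\frac{3(p-2\gamma)}{3p+2d},\quad e_4=\frac{4p+d-8\gamma}{4(p+d)},\quad e_*=\min_i e_i .$$

**Theorem 1.** *(Optimal Minimax Rate) Let Assumption 4 hold. For every $d\ge1$, $s>0$, $\gamma\ge0$, and $p>2\gamma$, the optimal minimax rate is given by*

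$$\rho_n^2=\begin{cases}n^{-e_*}(\log n)^{(s+d)/(2s+d)}&\text{if }e_2=e_3=e_*,\\ n^{-e_*}(\log n)^{3/4}&\text{if }e_3=e_4=e_*,\\ n^{-e_*}&\text{otherwise.}\end{cases}\tag{1}$$

We call the first two lines of (1) the first and second *critical cases*. The first requires $e_2\le e_1$, that is, $s\le d/4$. The second requires $p=2d+8\gamma$ and $e_*=3/4$, and hence $s\ge3d/4$. They therefore cannot occur together.

The lower bound holds for any conditional law of $X$ that satisfies Assumption 4, even if that law is known. Thus the slower rates are not caused by weak identification.

**Corollary 1.** *Let Assumption 4 hold, and put*

$$p^*=\max\{8s/3,\ 3s-d/4\}+2\gamma(4s+d)/d .$$

*(i) The optimal minimax rate is $n^{-2s/(4s+d)}$ if and only if $s\ge d/4$ and $p\ge p^*$, except that a logarithmic factor appears when $p=p^*$ and $s\in\{d/4,3d/4\}$.*

*(ii) For $s>d/4$, Theorem 1 is unchanged if $Z$ is also required to have a density bounded by $8^d$.*

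For example, with $d=1$, $s=2$, and $\gamma=0$, the compact-support rate $n^{-4/9}$ needs $p\ge23/4$. At $p=3$ the rate is $n^{-13/32}$.

The two tail regimes arise at the radii

$$\underline R=n^{1/(p+d)},\qquad \overline R=n^{3/(3p+2d)} .$$

At distance $R$ from the origin there are about $R^d$ unit cubes and at most about $nR^{-p}$ observations. The exponent $e_4$ comes from $\underline R$, where these numbers agree. The exponent $e_3$ comes from $\overline R$, where a misspecification of full size can affect a fixed share of the local observations and still go unnoticed.

## 4 Regularized Test

In this section and its proofs, the sample consists of three parts $I_0,I_1,I_2$ of size $n$ each. This affects only constants.

**Features.** Define the shells $S_0=(-1,1]^d$ and $S_\ell=(-2^\ell,2^\ell]^d\setminus(-2^{\ell-1},2^{\ell-1}]^d$, and put

$$R_\ell=2^\ell,\qquad V_\ell=R_\ell^d,\qquad m_\ell=nR_\ell^{-p}.$$

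We retain the $O(\log n)$ shells with $R_\ell\le\overline R$, or equivalently $V_\ell\le m_\ell^{3/2}$. Sums over $\ell$ run over these shells, and we drop the index $\ell$ when working within one of them.

At level $j\ge0$, partition the shell into half-open dyadic cubes $Q$ of side $2^{-j}$ with centers $z_Q$. Let $\phi_Q(z)$ be the vector of monomials of degree at most $k$ in $2^j(z-z_Q)$, multiplied by $\binom{k+d}{d}^{-1/2}1\{z\in Q\}$. Let $\Phi(z)$ stack the vectors $\sqrt{w_j}\,\phi_Q(z)$ over all cubes of levels $j=0,\dots,J$.

**Tuning.** Let $H=\log n$ in the critical cases and $H=1$ otherwise. Put $h_1=(V/m^2)^{1/(4s+d)}$ and $N=\min(Vh^{-d},m)$, where $h$ and the remaining quantities are as follows.

(I) If $s\le d/2$, let $\eta=d-2s$ for $s<d/2$ and $\eta=d/8$ for $s=d/2$. Set

$$h_2=(Vm^{-3/2}H^{-1/2})^{1/(4s+\eta)},\qquad h=\max(h_1,h_2),\qquad J=\lceil\log_2(1/h)\rceil,$$

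$$w_j=c_02^{-\eta(J-j)/2},\qquad W=Vh^{-\eta}.$$

(II) If $s>d/2$, let $\eta=s-d/2$. Set

$$h=\min\{1,\max(h_1,(V/m)^{1/(2s)})\},\qquad j_0=\lceil\log_2(1/h)\rceil,\qquad J=j_0+\lceil(\log_2n)/(2s)\rceil,$$

$$w_j=c_02^{-\eta j}\ \ (j\le j_0),\qquad w_j=c_0\frac Nm2^{-\eta(j-j_0)}\ \ (j>j_0),\qquad W=V+mh^{2s}.$$

The constant $c_0=c_0(\eta)>0$ is small enough that $\sum_jw_j\le1$, so $\|\Phi(z)\|\le1$. In both cases, let

$$t=\min\{1,N^{1/4}W^{-1/2}H^{-1/4}\},\qquad a=R^{2\gamma}/t .$$

**Statistic.** For each shell, define

$$G=I+\sum_{i\in I_0}\Phi(Z_i)\Phi(Z_i)',\qquad K(z,\tilde z)=\Phi(z)'G^{-1}\Phi(\tilde z).$$

For $Z_i$ in the shell, let $\bar u_i(\theta)$ be $R^{-\gamma}u_i(\theta)$ clipped to $[-b(Z_i),b(Z_i)]$, where $b(z)^2=N^{1/q}/K(z,z)$. Outside the retained shells, let $\bar u_i(\theta)=0$. The statistic is

$$T(\theta)=\sum_\ell a_\ell\sum_{i\in I_1}\sum_{j\in I_2}K_\ell(Z_i,Z_j)\,\bar u_i(\theta)\,\bar u_j(\theta).$$

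Let $\Theta_n\subset\Theta$ be a $1/n$-net with $O(n^{l_\theta})$ points.

**Theorem 2.** *(Rate Optimality) For any $\alpha,\beta\in(0,1)$, there are constants $C_\alpha$ and $\kappa$ such that the test rejecting when $\min_{\theta\in\Theta_n}T(\theta)>C_\alpha n\rho_n^2$ has level $\alpha$ and has type II error at most $\beta+o(1)$ uniformly over $\mathcal P(\kappa\rho_n)$.*

If $\theta$ can be estimated under the null, minimization and clipping are unnecessary. Let $\tilde T$ denote $T$ without clipping.

**Theorem 3.** *Replace Assumption 2 by $E[u(\theta)^2\mid Z]\le M^2\langle Z\rangle^{2\gamma}$ for each $\theta$. Let $\hat\theta\in\Theta$ be computed from a fourth part of the sample. For suitable $C_\alpha$ and $\kappa$, the test rejecting when $\tilde T(\hat\theta)>C_\alpha n\rho_n^2$ has the power stated in Theorem 2. Its rejection probability is at most $\alpha+o(1)$ on any set of null laws on which $n\|\delta_{\hat\theta}\|_P^2=O_p(1)$ uniformly.*

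Instruments in $[0,1]^d$ satisfy Assumption 1 for every $p$, and Hölder functions on the cube extend to $\mathbb R^d$. Taking $\gamma=0$ and $p>p^*$, Theorem 3 therefore recovers the upper bound in Theorem 1 of Hitomi et al. (2021), with their Assumption 7 read as a uniform bound. It needs neither their density condition nor their conditions on the estimator under the alternative.

## 5 Conclusion

This study gives the optimal minimax rate of IV specification testing under a tail bound on otherwise arbitrary instruments. The compact-support rate persists without a density and without identification when the alternatives are smooth enough and the tails are light enough. Otherwise, every test is slower, by the amount given in (1).

Two questions remain. First, the tuning and the critical value use the constants of the class, so a data-driven version would be useful. Second, for $s\le d/4$ our lower bound may use unbounded densities, and we have not determined the rate for unbounded instruments with a bounded density in that range.

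## APPENDIX A: Proofs

The positive constants $c$ and $C$ depend only on $(d,s,p,\gamma,q,L,M,\Theta)$ and may change between occurrences. Order symbols are uniform in $P$, and $n$ is large. Assumption 1 gives $nP(Z\in S_\ell)\le Cm_\ell$ and $E\langle Z\rangle^{2\gamma}\le C$. Every retained shell has $m_\ell\ge n^{2d/(3p+2d)}$.

### A-1 Proof of Theorem 1

Theorem 2 gives the upper bound. The lower bound follows by letting $\varepsilon\downarrow0$ in the next result.

**Proposition A1.** *(Lower Bound) Under Assumption 4, there is $c>0$ such that, for every sufficiently small $\varepsilon>0$ and all tests $\varphi_n$,*

$$\sup_{\mathcal P_0}E\varphi_n+\sup_{\mathcal P(c\varepsilon\rho_n)}E(1-\varphi_n)\ge1-\varepsilon^2-o(1).$$

*Proof.* **Step 1: Configurations.** We choose a set $\mathcal L$ of retained shells and, for each of them, numbers $h\le1$ and $\bar m\le m$. Here $h$ is not the tuning parameter of Section 4. There are three options.

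(a) $\mathcal L=\{0\}$, $\bar m=n$, and $h=n^{-2/(4s+d)}$.

(b) For $s\le d/4$ only: $\mathcal L$ is arbitrary, $\bar m=m$, and $h^{2s+d}=Vm^{-3/2}|\mathcal L|^{-1/2}$.

(c) $\mathcal L$ consists of shells with $\underline R\le R\le\overline R$, $h=1$, and $\bar m=V^{1/2}m^{1/4}|\mathcal L|^{-1/4}$.

Let $\Delta=n^{-1}\sum_{\ell\in\mathcal L}R^{2\gamma}\bar mh^{2s}$. Option (a) gives $\Delta=n^{-e_1}$, and (b) with $\mathcal L=\{0\}$ gives $\Delta=n^{-e_2}$. Option (c) gives $\Delta\asymp n^{-e_3}$ with only the last admissible shell, and $\Delta\asymp n^{-e_4}$ with only the first.

In the first critical case use (b), and in the second use (c), with all admissible shells. Then $|\mathcal L|\asymp\log n$ and the summands of $\Delta$ are equal. Hence $\Delta$ equals $n^{-e_*}|\mathcal L|^{1-s/(2s+d)}$ and $n^{-e_*}|\mathcal L|^{3/4}$, respectively. Since $e_2>e_1$ when $s>d/4$, we can always arrange $\Delta\ge c\rho_n^2$.

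**Step 2: Priors.** For $\ell\in\mathcal L$, split $(R/2,R]^d$ into $D=\lceil R/h\rceil^d\ge Vh^{-d}$ equal cubes, called cells. Their sides lie in $[h/4,h/2]$. In (b), $Vh^{-d}\ge m^{3d/(4s+2d)}\ge m$. In (c), $V\ge m$. Thus $D\ge m$ in these two options, and $D\ge n^c$ in all three.

For a small constant $c_1\le1/4$, let $\lambda=c_1\bar m/D$. Let $\pi=0$ in (a), and $\pi=c_1m/D$ in (b) and (c). Independently, each cell is *heavy* with probability $\pi$ and *ordinary* otherwise.

Define a measure $\nu$ that gives mass $1$ to each heavy cell and mass $\lambda$ to each ordinary cell. The mass of a cell $Q$ is spread uniformly over the concentric cube $Q^\circ$ of half the side. In addition, $\nu$ spreads mass $2n$ uniformly over $(0,1/2)^d$. Let $Z$ have law $\nu/\nu(\mathbb R^d)$.

Draw $X$ given $Z$ as in Assumption 4, and set

$$Y=g(X,\theta_0)+\sigma R^\gamma\zeta,\qquad \sigma=2^{-\gamma-1}M .$$

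Here $\zeta\in\{-1,1\}$ is independent of $X$ given $Z$. On $Q^\circ$ it has mean $\omega_Qv$, where $v=\varepsilon h^s$. On $(0,1/2)^d$ it has mean zero, and we take $R=1$ there. Under the null prior, all $\omega_Q$ are zero. Under the alternative prior, they are zero on heavy cells and independent fair signs on ordinary cells.

**Step 3: Membership.** By Chebyshev's inequality and a union bound, with probability $1-o(1)$ every shell has at most $2c_1m$ heavy cells. We work on this event. At least half of the cells in each shell are then ordinary, the cells of a shell have total mass at most $3c_1m$, and $2n\le\nu(\mathbb R^d)\le Cn$. Assumption 1 follows when $c_1$ is small. Assumption 2 holds upon adding $|Y-g(X,\theta_0)|$ to the envelope from Assumption 4.

Let $\psi_Q$ be a rescaled copy of a fixed smooth function, supported inside $Q$ and equal to one on $Q^\circ$. Then $\delta_\theta=\delta+\delta^0_\theta$, where

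$$\delta=\sum_Q\sigma R^\gamma v\,\omega_Q\psi_Q,\qquad \delta^0_\theta(z)=E[g(X,\theta_0)-g(X,\theta)\mid Z=z].$$

The summands of $\delta$ have disjoint supports, and their derivatives of order $i\le k+1$ are bounded by $C\varepsilon R^\gamma h^{s-i}$. Hence $\delta\in\mathcal M_{L/2}$ for small $\varepsilon$. As $\delta_\theta^0\in\mathcal M_{L/2}$, Assumption 3 holds. In particular, the null prior gives $\mathcal P_0$ probability $1-o(1)$.

Now consider the alternative prior, conditionally on $\nu$. The norm $\|\delta\|_P$ does not depend on the signs, and $\|\delta\|_P^2\ge c\varepsilon^2\Delta$. No cell contributes more than a fraction $2n^{-c}$ of $\|\delta\|_P^2$. For fixed $\theta$, $E[\delta(Z)\delta^0_\theta(Z)]$ is a linear combination of the signs. By the Cauchy–Schwarz inequality on each cell, its squared coefficients sum to at most $2n^{-c}\|\delta\|_P^2\|\delta^0_\theta\|_P^2$. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,

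$$|E[\delta(Z)\delta^0_\theta(Z)]|\le\tfrac12\|\delta\|_P\|\delta^0_\theta\|_P\quad\text{for all }\theta\in\Theta_n .$$

This implies $\|\delta_\theta\|_P^2\ge\frac34\|\delta\|_P^2$ on $\Theta_n$. Passing to $\Theta$ changes the norm by at most $C/n=o(\rho_n)$. The alternative prior therefore gives $\mathcal P(c\varepsilon\rho_n)$ probability $1-o(1)$.

**Step 4: Distance between the mixtures.** Let the sample size be Poisson with mean $\nu(\mathbb R^d)\ge2n$. It is at least $n$ with probability $1-o(1)$, and $\varphi_n$ can then be applied to $n$ observations chosen at random. So it suffices to bound the total variation distance between the two mixtures of Poisson processes by $\varepsilon^2$.

Under both mixtures, the cells are independent. Given the count and the values of $\zeta$ in a cell, the law of the variables $(X,Z)$ is the same under both. Given $j$ observations in an ordinary cell, the chi-square divergence between the two laws of the values of $\zeta$ is

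$$\chi_j=\tfrac12\{(1+v^2)^j+(1-v^2)^j\}-1,\qquad\text{and}\qquad\sum_{j\ge0}\frac{x^j}{j!}\chi_j=\exp(x)\{\cosh(xv^2)-1\}.$$

Let $\chi_Q^2$ be the divergence for one cell. In (a), $1+\chi_Q^2=\cosh(\lambda v^2)$, so

$$\sum_Q\log(1+\chi_Q^2)\le D\lambda^2v^4\le\varepsilon^4n^2h^{4s+d}=\varepsilon^4 .$$

In (b) and (c), $\lambda\le1$, and the null probability of count $j$ is at least $\pi\exp(-1)/j!$. Hence

$$\chi_Q^2\le\frac{\exp(1-2\lambda)}{\pi}\sum_{j\ge0}\frac{\lambda^{2j}}{j!}\chi_j=\frac{\exp\{(1-\lambda)^2\}}{\pi}\{\cosh(\lambda^2v^2)-1\}\le\frac{3\lambda^4v^4}{\pi}.$$

The sum over the cells of one shell is at most $\varepsilon^4\bar m^4h^{4s+2d}/(V^2m)=\varepsilon^4/|\mathcal L|$.

In all options, the total divergence is at most $\exp(\varepsilon^4)-1$. The total variation distance is at most half its square root, which is below $\varepsilon^2$. □

### A-2 Proof of Theorem 2

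Define

$$\tau^2=\sum_\ell a_\ell^2N_\ell,\qquad B=\sum_\ell R_\ell^{2\gamma}\big(t_\ell W_\ell+m_\ell2^{-2sJ_\ell}\big).$$

These quantities control the noise and the bias of $T$. The proof uses four lemmas.

**Lemma 1.** *In each retained shell, $N\ge n^c$, $\dim\Phi\le n^C$, and*

$$\sum_{j=0}^J\min(V2^{jd},w_jm)\le CN,\qquad V\sum_{j=0}^J\frac{2^{j(d-2s)}}{w_j}\le CW.\tag{A.1}$$

*Moreover, $\tau+B\le Cn\rho_n^2$.*

*Proof.* We have $n^{-2/(4s+d)}\le h\le1$, which bounds the dimension. If $V\ge\sqrt m$, then $N\ge\sqrt m$. Otherwise $h\le m^{-c}$. In either case $N\ge n^c$.

In (I), both bounds in (A.1) are geometric sums, using $d-2s\le\eta$ for the second. In (II), split the sums at $j_0$. Both parts of the first sum are $O(N)$. The second expression is at most

$$CV+CV(m/N)h^{2s-d}=CV+C\max(mh^{2s},Vh^{2s-d})\le CW .$$

For the last claim, put $U=W^{1/2}N^{1/4}$. Then $tW\le H^{-1/4}U$ and $\sqrt N/t\le\sqrt N+H^{1/4}U$. Thus

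$$\tau+B\le\sum_\ell R^{2\gamma}(\sqrt N+m2^{-2sJ})+H^{-1/4}\sum_\ell R^{2\gamma}U+H^{1/4}\Big(\sum_\ell R^{4\gamma}U^2\Big)^{1/2}.\tag{A.2}$$

Define

$$U_1=mh_1^{2s},\quad U_2=m(Vm^{-3/2})^{2s/(4s+\eta)},\quad U_3=V^{3/4}(m/V)^{d/(8s)},\quad U_4=V^{1/2}m^{1/4}.$$

Since $h\ge h_1$, we always have $\sqrt N\le(Vh_1^{-d})^{1/2}=U_1$. In (I),

$$m2^{-2sJ}\le U_1+H^{-s/(4s+\eta)}U_2,\qquad U\le(Vh_2^{-\eta})^{1/2}m^{1/4}=H^{1/4-s/(4s+\eta)}U_2 .$$

In (II), $m2^{-2sJ}\le1\le U_1$. If $R\ge\underline R$, then $V\ge m$, $h=1$, and $U\le CU_4$. If $R<\underline R$, then $W\le2\max(V,U_1)$ and $N\le V(m/V)^{d/(2s)}$, so $U\le C(U_1+U_3)$.

Each $n^{-1}R^{2\gamma}U_i$ is a fixed power of $n$ times a fixed power of $R$. At the ends of the range on which it is used, it equals $n^{-x}$ with $x$ as follows.

| Term | Range of $R$ | $x$ at the left end | $x$ at the right end |
|---|---|---|---|
| $U_1$ | $[1,\overline R]$ | $e_1$ | greater than $e_3$ |
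| $U_2$, $s<d/2$ | $[1,\overline R]$ | $e_2$ | $e_3$ |
| $U_2$, $s=d/2$ | $[1,\overline R]$ | $12/17>e_1$ | $e_3$ |
| $U_3$, $s>d/2$ | $[1,\underline R]$ | $1-d/(8s)>e_1$ | $e_4$ |
| $U_4$, $s>d/2$ | $[\underline R,\overline R]$ | $e_4$ | $e_3$ |

If the two exponents in a row differ, the sum over dyadic $R$ is geometric and is $O(n^{-e_*})$. If they agree and exceed $e_*$, the sum is $o(n^{-e_*})$. This settles the noncritical cases.

Both exponents equal $e_*$ only for $U_2$ in the first critical case and for $U_4$ in the second. There are then $O(H)$ terms equal to $n^{-e_*}$. So (A.2) is at most $Cn^{1-e_*}H^{1-s/(2s+d)}$ and $Cn^{1-e_*}H^{3/4}$, respectively. □

Because $q>2$, $N_\ell\ge n^c$, and $a_\ell\sqrt{N_\ell}\le\tau$, we also have

$$(\log n)^2\sum_\ell a_\ell N_\ell^{1/q}=o(\tau).\tag{A.3}$$

Write $E_0$ for expectation given $I_0$. Put $\|x\|_\ell^2=x'G_\ell^{-1}x$ and $\Sigma=E[\Phi(Z)\Phi(Z)']$.

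**Lemma 2.** *Let $Z,\tilde Z$ be independent draws that are independent of $I_0$. Then*

$$nE[K(Z,Z)]\le CN,\qquad n^2E[K(Z,\tilde Z)^2]\le CN .$$

*Furthermore, on an event $\mathcal E$ of probability $1-o(1)$ determined by $I_0$, we have $n\Sigma\preceq C(\log n)G$ in every retained shell.*

*Proof.* Let $A$ have the $n+2$ rows $\Phi(Z_i)'$ for $i\in I_0$, $\Phi(Z)'$, and $\Phi(\tilde Z)'$. Put $\Gamma=A(I+A'A)^{-1}A'$, so that $0\preceq\Gamma\preceq I$ and $\Gamma\preceq AA'$.

Let $A_1$ collect the columns from levels with $V2^{jd}\le w_jm$, and let $A_2$ collect the others. Taking the trace of $\Gamma$ separately on the range of $A_1$ and on its orthogonal complement gives

$$\operatorname{tr}\Gamma\le\operatorname{rank}A_1+\operatorname{tr}(A_2A_2').$$

Level $j$ has at most $CV2^{jd}$ columns, and their squared norms have expected sum at most $Cw_jm$. By (A.1), $E\operatorname{tr}\Gamma^2\le E\operatorname{tr}\Gamma\le CN$. The rows of $A$ are exchangeable, so $E\Gamma_{ii}\le CN/n$ and $E\Gamma_{ij}^2\le CN/n^2$ for $i\ne j$.

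Let $\mathbf K$ be the $2\times2$ matrix of values of $K$ at $Z$ and $\tilde Z$. It is positive semidefinite with diagonal entries at most one. By the Woodbury identity, the last $2\times2$ block of $\Gamma$ is $\mathbf K(I+\mathbf K)^{-1}\succeq\mathbf K/3$. Its off-diagonal entry is $K(Z,\tilde Z)/\det(I+\mathbf K)$, and the determinant is at most four. Both moment bounds follow.

For the last claim we use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Suppose that independent positive semidefinite $D\times D$ matrices have norms at most $r$ and expectations summing to $I$. Then their sum is $\succeq I/2$ with probability at least $1-D\exp\{-1/(8r)\}$.

Take $x=C\log n$ with $C$ large, and let $\Omega=n\Sigma+xI$. Apply the inequality to $\Omega^{-1/2}\{\Phi(Z_i)\Phi(Z_i)'+(x/n)I\}\Omega^{-1/2}$, $i\in I_0$, with $r=1/x+1/n$. With probability at least $1-1/n$,

$$xG\succeq\sum_{i\in I_0}\Phi(Z_i)\Phi(Z_i)'+xI\succeq n\Sigma/2 .$$

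A union bound over shells completes the proof. □

Recall that $\|x\|_\ell^2=\sup_{y\ne0}(y'x)^2/(y'G_\ell y)$. On $\mathcal E$, the Cauchy–Schwarz inequality therefore gives, for any function $f$,

$$\|nE_0[f(Z)\Phi_\ell(Z)]\|_\ell^2\le C(\log n)\,nE_0[f(Z)^21\{Z\in S_\ell\}].\tag{A.4}$$

Define

$$\mu_\ell(\theta)=nR_\ell^{-\gamma}E[\delta_\theta(Z)\Phi_\ell(Z)],\qquad \Psi(\theta)=\sum_\ell a_\ell\|\mu_\ell(\theta)\|_\ell^2 .$$

By (A.3) and (A.4), on $\mathcal E$ and for all $\theta$,

$$\Psi(\theta)\le o(\tau)\cdot n\|\delta_\theta\|_P^2.\tag{A.5}$$

**Lemma 3.** *For each $\theta$, with probability at least $1-n^{-l_\theta-1}$,*

$$\Psi(\theta)\ge n\|\delta_\theta\|_P^2/16-Cn\rho_n^2 .$$

*Proof.* Fix a shell $S$ and let $f=R^{-\gamma}\delta_\theta$. On a cube $Q$ of level $j$, the Taylor polynomial of $f$ of degree $k$ at $z_Q$ differs from $f$ by at most $C2^{-js}$. Subtract from it the Taylor polynomial of the parent cube, subtracting nothing at level zero. The difference is bounded by $C2^{-js}$ on $Q$. By equivalence of norms on polynomials, it equals $\mathbf c_Q'\phi_Q$ on $Q$ with $\|\mathbf c_Q\|\le C2^{-js}$.

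Stack the vectors $\mathbf c_Q/\sqrt{w_j}$ into $\mathbf c$, and put $\tilde f=\mathbf c'\Phi$. Telescoping and (A.1) yield

$$\sup_S|f-\tilde f|\le C2^{-sJ},\qquad\|\mathbf c\|^2\le CW .$$

Let $x=nE[f^21_S]$ and $y=nE[(f-\tilde f)^21_S]\le Cm2^{-2sJ}$. Then

$$\mathbf c'\mu=nE[f\tilde f]\ge x-\sqrt{xy}\ge(x-y)/2.$$

Since $|\tilde f|\le C$, Bernstein's inequality gives, with probability at least $1-n^{-l_\theta-2}$,

$$\mathbf c'G\mathbf c=\|\mathbf c\|^2+\sum_{i\in I_0}\tilde f(Z_i)^2\le CW+4(x+y)+C\log n .$$

Completing the square shows that $\|\mu\|_\ell^2\ge2(t/8)\mathbf c'\mu-(t/8)^2\mathbf c'G\mathbf c$. As $t\le1$, we obtain

$$\|\mu\|_\ell^2/t\ge x/16-C(y+tW+\log n).$$

Multiply by $R^{2\gamma}$ and sum over the retained shells. The subtracted terms total at most $CB+C(\log n)^2\overline R^{2\gamma}\le Cn\rho_n^2$. The discarded shells contribute at most $Cn\overline R^{2\gamma-p}=Cn^{1-e_3}$ to $n\|\delta_\theta\|_P^2$. □

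**Lemma 4.** *There is a random variable $\Xi=O_p(\tau)$ such that, for all $\theta\in\Theta_n$,*

$$\Psi(\theta)/4-\Xi\le T(\theta)\le3\Psi(\theta)+\Xi .$$

*Proof.* In each shell, put $\bar\mu=nE_0[\bar u(\theta)\Phi(Z)]$ and $\xi_r=\sum_{i\in I_r}\bar u_i(\theta)\Phi(Z_i)-\bar\mu$ for $r=1,2$. Then

$$T(\theta)=\sum_\ell a\|\bar\mu\|_\ell^2+\sum_\ell a\,\bar\mu'G^{-1}(\xi_1+\xi_2)+T_2(\theta),\qquad T_2(\theta)=\sum_\ell a\,\xi_1'G^{-1}\xi_2.\tag{A.6}$$

*Clipping bias.* By Assumption 2 and $K(z,z)\le1$, on the shell we have

$$\{E_0[\bar u(\theta)-R^{-\gamma}u(\theta)\mid Z]\}^2\le Cb(Z)^{2-2q}\le CN^{1/q-1}K(Z,Z).$$

Inequality (A.4) and Lemma 2 give $E[1_{\mathcal E}\max_\theta\|\bar\mu-\mu\|_\ell^2]\le CN^{1/q}\log n$. By (A.3), $\max_\theta\sum_\ell a\|\bar\mu-\mu\|_\ell^2=o_p(\tau)$.

*Linear term.* Condition on $I_0$ and suppose that $\mathcal E$ holds. The variables $\bar u_i\bar\mu'G^{-1}\Phi(Z_i)$, $i\in I_r$, are independent and bounded by $N^{1/(2q)}\|\bar\mu\|_\ell$. Their second moments sum to at most

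$$C\bar\mu'G^{-1}(n\Sigma)G^{-1}\bar\mu\le C(\log n)\|\bar\mu\|_\ell^2 .$$

Apply Bernstein's inequality and a union bound over $\ell$, $r$, and $\Theta_n$. With probability $1-o(1)$,

$$|\bar\mu'G^{-1}\xi_r|\le CN^{1/(2q)}(\log n)\|\bar\mu\|_\ell\le\tfrac14\|\bar\mu\|_\ell^2+CN^{1/q}(\log n)^2 .$$

By (A.3), the first two terms of (A.6) together lie between $\frac12$ and $\frac32$ times $\sum_\ell a\|\bar\mu\|_\ell^2$, up to $o(\tau)$. By the bound on the clipping bias, they lie between $\Psi/4$ and $3\Psi$, up to $o_p(\tau)$.

*Quadratic term.* Let $\mathcal K_{ij}=\sum_\ell a_\ell K_\ell(Z_i,Z_j)$, and let $\bar F_i=R_\ell^{-\gamma}F_i$ when $Z_i\in S_\ell$. Given $I_0$, symmetrize first in $I_1$ and then in $I_2$, using independent fair signs $\epsilon_i$. This gives

$$E\max_{\Theta_n}|T_2|\le4E\max_{\Theta_n}|T^\circ|,\qquad T^\circ(\theta)=\sum_{i\in I_1}\sum_{j\in I_2}\epsilon_i\epsilon_j\mathcal K_{ij}\bar u_i(\theta)\bar u_j(\theta).$$

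Put $\Lambda^2=\sum_{i,j}\mathcal K_{ij}^2\bar F_i^2\bar F_j^2$. The shells are disjoint, so Assumption 2 and Lemma 2 give $E\Lambda^2\le C\tau^2$.

For $r\ge2$, the $L^r$ norm of a quadratic polynomial in fair signs is at most $r-1$ times its $L^2$ norm (O'Donnell, 2014, Theorem 9.21). Take $r=l_\theta+2$ and condition on the data. Because clipping is a contraction, $T^\circ(\theta)$ has $L^r$ norm at most $C\Lambda$, and $T^\circ(\theta)-T^\circ(\tilde\theta)$ has $L^r$ norm at most $C\Lambda\|\theta-\tilde\theta\|$. Chaining along $2^{-j}$-nets of $\Theta_n$, which have at most $C2^{jl_\theta}$ points, yields

$$E_\epsilon\max_{\Theta_n}|T^\circ|\le C\Lambda\sum_{j\ge0}2^{jl_\theta/r}2^{-j}\le C\Lambda .$$

Thus $\max_{\Theta_n}|T_2|=O_p(\tau)$. □

We now prove Theorem 2. Under the null, some $\theta\in\Theta_n$ lies within $1/n$ of a true parameter, so $\|\delta_\theta\|_P\le C/n$. By (A.5) and Lemmas 1 and 4,

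$$\min_{\Theta_n}T\le o_p(\tau)+\Xi=O_p(n\rho_n^2).$$

A sufficiently large $C_\alpha$ therefore gives level $\alpha$.

On $\mathcal P(\kappa\rho_n)$, Lemmas 3 and 4 and a union bound give, with probability $1-o(1)$,

$$\min_{\Theta_n}T\ge(\kappa^2/64-C)n\rho_n^2-\Xi .$$

The bound $\Xi=O_p(n\rho_n^2)$ is uniform over $\mathcal P$, so a sufficiently large $\kappa$ gives the stated power. □

### A-3 Proof of Theorem 3

Lemmas 1–3 and (A.5) do not use Assumption 2. Condition on $\hat\theta$. Without clipping, (A.6) holds with $\bar\mu=\mu$, and its first term is $\Psi(\hat\theta)$.

The quadratic term has second moment at most $Cn^2E\mathcal K_{ij}^2\le C\tau^2$. Given $I_0$ and on $\mathcal E$, the linear term has mean zero and variance at most

$$C(\log n)\sum_\ell a^2\|\mu\|_\ell^2\le o(\tau)\Psi(\hat\theta).$$

Chebyshev's inequality gives $|\tilde T(\hat\theta)-\Psi(\hat\theta)|\le\Psi(\hat\theta)/2+O_p(\tau)$. Under the null, (A.5) and the condition on $\hat\theta$ give $\Psi(\hat\theta)=o_p(\tau)$. Under the alternative, $\|\delta_{\hat\theta}\|_P\ge\kappa\rho_n$, and Lemma 3 applies because $\hat\theta$ is independent of $I_0$. The constants $C_\alpha$ and $\kappa$ are then chosen as in A-2. □

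### A-4 Proof of Corollary 1

Put $\gamma^*=2\gamma(4s+d)/d$. Direct calculation gives

$$e_2\ge e_1\iff s\ge \frac d4,\qquad e_3\ge e_1\iff p\ge\frac{8s}3+\gamma^*,\qquad e_4\ge e_1\iff p\ge3s-\frac d4+\gamma^*,$$

with equality on one side exactly when there is equality on the other. When $e_*=e_1$, a critical case means $e_1=e_2=e_3$ or $e_1=e_3=e_4$. These are the two exceptional points, which proves (i).

For $s>d/4$, Proposition A1 uses only options (a) and (c). In (a), the density of $Z$ is at most $4^d$. In (c), each $Q^\circ$ has volume at least $8^{-d}$, so the density is at most $8^d$. The lower bound thus holds on the smaller class, and the upper bound is inherited. This proves (ii). □
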